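\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof That Over-Parametrization Leads to Acceleration:\\ One multiplier for a single teacher neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide networks often leave the initial plateau of training sooner than narrow ones. Wang and Abernethy studied this effect for a single teacher neuron with quadratic activation. Their main theorem assumes that the student neurons interact weakly, and it bounds from below how much closer to the teacher a network of $K$ neurons is than a single neuron at the same iteration. We give a short proof of this theorem that needs no auxiliary lemma. The three sequences involved can all be compared with one product of scalars, and eliminating that product gives the bound. The proof also replaces each informal relation $\gtrsim$ by an inequality with an explicit constant.
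\end{abstract}

\section{Introduction}

Adding neurons to a network often reduces the number of iterations needed to train it. \citet{LSS14} reported this in experiments, and \citet{ACH18} analyzed a related effect of depth in linear models. \citet{WA21} examined it for one teacher neuron $w_*\in\R^d$ with quadratic activation. A student $W=[w^{(1)},\dots,w^{(K)}]\in\R^{d\times K}$ is trained by gradient descent (GD) with step size $\eta$ on the population objective
\begin{equation}\label{obj}
F(W):=\tfrac14\,\E_{\xi\sim N(0,I_d)}\Big[\big(\|W^\top\xi\|^2-(w_*^\top\xi)^2\big)^2\Big].
\end{equation}
Let $W_t$ be the iterate of this student, and let $z_t\in\R^d$ be the iterate of a student with one neuron. Their main result, the theorem named ``Snapshot at $t$'', states that
\begin{equation}\label{source}
\dist^2(z_t,w_*)-\dist^2(W_t,w_*)\gtrsim
\|w_*\|^2\Big(2c_1\big(\sqrt{1-2t\theta}\,\sqrt K-1\big)-K(c_1^2+c_2^2)+c_1^2\Big)
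\end{equation}
under conditions recalled in Section~\ref{sec:prelim}. Here $c_1$ measures the progress of the single neuron, $c_2$ controls the components perpendicular to $w_*$, and $\theta$ measures the interaction between neurons.

The original proof has three parts. One lemma compares the signals of the two networks through a quotient of products. A second lemma follows the ratio of the parallel to the perpendicular component of each neuron, by expanding a quotient to second order in $\eta$ and bounding the remainder along the trajectory. A computation of the two distances then joins the lemmas.

Our proof rests on one observation. Each neuron has a multiplier $p_s$ that bounds the growth of its own signal from below. Up to known factors, the \emph{same} multiplier bounds from above both the growth of its perpendicular component and that of the single student's signal. Multiplying over $s$ once does the work of both lemmas, and there is no expansion or remainder to control. This proves Theorem~\ref{thm:main}, which contains \eqref{source} with all its constants. As an independent supplement, Theorem~\ref{thm:entry} shows that the wide network reaches a neighborhood of the teacher earlier from a sufficiently small initialization, with no assumption on the interaction.

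\section{Related works}

\noindent\textbf{Over-parametrization:}
The closest work is \citet{WA21}, and we know of no other proof of \eqref{source}. The statement and its hypotheses are theirs. So is the plan of bounding the signal of $W_t$ from below and its norm from above. Our contribution is a shorter route to these bounds. For one-pass SGD, \citet{AKLS23} and \citet{BRLSC26} find that width gives a modest gain in the time to leave the plateau. Near a solution, extra parameters can slow GD down \citep{XD23,XDD23}. We make no claim about that late stage.

\medskip
\noindent\textbf{Quadratic activation and matrix sensing:}
The gradient flow of objectives like \eqref{obj} is analyzed by \citet{MVZ20} and \citet{MBB23}. The supplement uses the split of an iterate into a fast signal and a slow residual, which is familiar from \citet{LMZ18} and \citet{SS21}.

\medskip
\noindent\textbf{Learning a single neuron:}
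For $K=1$ the problem is phase retrieval. The recursion for the two components, and the fact that the parallel one outgrows the perpendicular one, appear in \citet{CCFM19}. That fact underlies the original proof and ours. No result from the works above is used without proof.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations and assumptions:}
We take $w_*=e_1$. This loses nothing: rotating, dividing all weights by $\|w_*\|$ and replacing $\eta$ by $\eta\|w_*\|^2$ preserves GD and divides squared distances by $\|w_*\|^2$. Let $w[1]$ be the first coordinate of $w\in\R^d$, and let $w^\perp$ consist of the others. We write
\[
x_s:=|z_s[1]|,\qquad a^{(k)}_s:=|w^{(k)}_s[1]|,\qquad b^{(k)}_s:=\|w^{(k),\perp}_s\|,\qquad g(w):=1+3\eta(1-\|w\|^2).
\]
As in the original theorem, $0<\eta\le1/3$. We also take $\|z_0\|^2\le2$. This is weaker than the setting of \citet{WA21}, who initialize near the origin and use $\|z_s\|<1$ throughout their proof.

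\medskip
\noindent\textbf{Metric of the progress:}
The zeros of $F$ are the matrices $e_1q^\top$ with $\|q\|=1$. By the Cauchy--Schwarz inequality, the squared distance to this set is
\begin{equation}\label{dist}
\dist^2(W,w_*):=\min_{\|q\|=1}\|W-e_1q^\top\|_F^2=\|W\|_F^2+1-2\|W^\top e_1\|.
\end{equation}
The definition in \citet{WA21} is printed with $\|q\|\le1$, but \eqref{dist} is the quantity in their proof (see Section~\ref{sec:read}).

\medskip
\noindent\textbf{Gradient descent dynamics:}
The Gaussian fourth moments give the update
\begin{equation}\label{gd}
W_{s+1}=W_s+\eta\big((1-\|W_s\|_F^2)I+2e_1e_1^\top-2W_sW_s^\top\big)W_s.
\end{equation}
For one neuron, it multiplies $z_s[1]$ by $g(z_s)$ and $z_s^\perp$ by $g(z_s)-2\eta$. If $r:=\|z_s\|^2\le2$, both factors have modulus at most $\max\{1,2-r\}$, so $\|z_{s+1}\|^2\le\max\{r,r(2-r)^2\}\le2$. Hence, for all $s$,
\begin{equation}\label{single}
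g(z_s)\ge0\qquad\text{and}\qquad x_{s+1}=g(z_s)\,x_s.
\end{equation}

\medskip
\noindent\textbf{Conditions of the theorem:}
The first hypothesis of \citet{WA21} is their \emph{approximated dynamics}. For some $\theta,\vartheta\ge0$, all $k\in[K]$ and all $s<t$,
\begin{equation}\label{A}
a^{(k)}_{s+1}\ge(1-\theta)\,g(w^{(k)}_s)\,a^{(k)}_s,\qquad
b^{(k)}_{s+1}\le(1+\vartheta)\big(g(w^{(k)}_s)-2\eta\big)\,b^{(k)}_s. \tag{A}
\end{equation}
They also assume $a^{(k)}_s\lesssim x_s$ and $\|w^{(k)}_s\|\lesssim\|z_s\|$, and they use the latter in the form $g(w^{(k)}_s)\gtrsim g(z_s)$. Their i.i.d.\ initialization enters as $\sum_k(a^{(k)}_0)^2\gtrsim Kx_0^2$. The symbol $\gtrsim$ is informal in their paper, so we name the constant behind each use. Let $\lambda,\mu_s,\rho\ge0$ satisfy, for all $k\in[K]$ and $s<t$,
\begin{equation}\label{B}
a^{(k)}_t\le\lambda x_t,\qquad g(w^{(k)}_s)\ge\mu_s\,g(z_s),\qquad \sum_{j=1}^K(a^{(j)}_0)^2\ge\rho^2Kx_0^2, \tag{B}
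\end{equation}
and put $\mu:=\prod_{s<t}\mu_s$. If their three comparisons hold exactly, then \eqref{B} holds with $\lambda=\mu_s=\rho=1$, because $g$ decreases with the norm.

\section{Analysis}

We first prove the main theorem. We then explain how the original statement has to be read, and finally state the supplement.

\subsection{Why is the wider network closer to the teacher?}

\begin{theorem}[Snapshot at $t$]\label{thm:main}
Suppose that \eqref{A} and \eqref{B} hold and that $\psi:=(1-\theta-\vartheta-\theta\vartheta)(1+\eta)>0$. Let $c_1:=x_t>0$, and let $c_2$ satisfy $c_1b^{(k)}_0/(a^{(k)}_0\psi^t)\le c_2$ for every $k$, where $a_0^{(k)}>0$. Then
\[
\dist^2(z_t,w_*)-\dist^2(W_t,w_*)\ \ge\
2c_1\big(\rho\mu(1-\theta)^t\sqrt K-1\big)-\lambda^2K(c_1^2+c_2^2)+c_1^2 .
\]
\end{theorem}

Bernoulli's inequality gives $(1-\theta)^t\ge\sqrt{1-2t\theta}$ whenever the root is defined. So with $\lambda=\mu=\rho=1$, undoing the normalization yields \eqref{source} with $\ge$ in place of $\gtrsim$. Other values of the constants show how errors in the hypotheses pass to the conclusion. The original restrictions $\psi>1$ and $c_1<1$ are not needed.

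\begin{proof}
Fix a neuron, drop its index, and set $p_s:=(1-\theta)g(w_s)$. We have $\theta<1$ because $\psi>0$, so $p_s\ge0$ by \eqref{single} and \eqref{B}. For $s<t$,
\begin{equation}\label{three}
a_{s+1}\ge p_s\,a_s,\qquad \mu_s(1-\theta)\,x_{s+1}\le p_s\,x_s,\qquad \psi\,b_{s+1}\le p_s\,b_s .
\end{equation}
The first inequality is in \eqref{A}, and the second is \eqref{single} combined with \eqref{B}. For the third, use $\psi(1+\vartheta)\le(1-\theta)(1+\eta)$ with \eqref{A}, and then $g\le2$:
\[
\psi\,b_{s+1}\le(1-\theta)(1+\eta)\big(g(w_s)-2\eta\big)b_s\le(1-\theta)g(w_s)\,b_s .
\]
Now iterate \eqref{three} and let $P:=\prod_{s<t}p_s$. This gives
\[
P\le a_t/a_0,\qquad \mu(1-\theta)^tc_1\le Px_0,\qquad \psi^tb_t\le Pb_0 .
\]
Substitute the first bound into the other two. Since $a_t\le\lambda c_1$, we obtain $a_t\ge\mu(1-\theta)^tc_1a_0/x_0$ and $b_t\le\lambda c_2$. Summing squares over the neurons and using \eqref{B},
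\[
\|W_t^\top e_1\|\ge\rho\mu(1-\theta)^t\sqrt K\,c_1,\qquad \|W_t\|_F^2\le\lambda^2K(c_1^2+c_2^2).
\]
Insert these into \eqref{dist} and subtract the result from $\dist^2(z_t,w_*)\ge(1-c_1)^2$.
\end{proof}

\subsection{How should the original statement be read?}\label{sec:read}

One example shows that both conventions of Section~\ref{sec:prelim} are necessary. Take $t=0$, $\theta=\vartheta=0$, $K=4$, $z_0=e_1/4$, and $w_0^{(k)}=\delta e_1$ with $0<\delta\le1/4$. Then $c_1=1/4$, we may take $c_2=0$, and the right side of \eqref{source} is $5/16$.

If the distance were minimized over $\|q\|\le1$, both distances would vanish and \eqref{source} would fail. With \eqref{dist}, the left side is $9/16-(1-2\delta)^2$. This equals $5/16$ at $\delta=1/4$, so the bound is attained. It is negative for small $\delta$, although $a_0^{(k)}\le x_0$ and $\|w_0^{(k)}\|\le\|z_0\|$ still hold. The comparison of initial signals, which the original proof also uses, therefore cannot be dropped. Theorem~\ref{thm:main} is deterministic, and for a random initialization $\rho$ is read off from the draw.

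The theorem also tolerates errors in the comparison of norms. Suppose that $\|z_s\|\le1$ and $\|w_s^{(k)}\|^2\le\|z_s\|^2+\delta_s$ with $0\le\delta_s\le1$. Since $g(z_s)\ge1$, we may take $\mu_s=1-3\eta\delta_s$, and so $\mu\ge1-3\eta\sum_{s<t}\delta_s$.

\subsection{Does the acceleration persist without the approximated dynamics?}

Like the original theorem, Theorem~\ref{thm:main} assumes properties of the trajectory. For small initializations, an earlier arrival near the teacher can be proved from \eqref{gd} alone. Let $T_\gamma^{\#K}$ and $T_\gamma^{\#1}$ be the first iterations at which $W_s$ and $z_s$, respectively, are within distance $\gamma$ of the zeros of $F$.

\begin{theorem}[Earlier entry]\label{thm:entry}
Fix $0<\eta\le1/6$, $\gamma\in(0,1)$, an integer $m\ge0$, and $\bar W\in\R^{d\times K}$, $\bar z\in\R^d$ with $\|\bar W^\top e_1\|\ge(1+3\eta)^m|\bar z[1]|>0$. For all sufficiently small $\alpha>0$, GD started from $W_0=\alpha\bar W$ and $z_0=\alpha\bar z$ satisfies
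\[
T_\gamma^{\#K}\le T_\gamma^{\#1}-m+1<\infty .
\]
\end{theorem}

An initial signal that is $\sqrt K$ times larger thus saves at least $\frac{\log K}{2\log(1+3\eta)}-2$ iterations. The proof, in Appendix~\ref{app:entry}, treats the whole network as one neuron. It plays no part in Theorem~\ref{thm:main}.

\section{Conclusion}

The snapshot theorem of Wang and Abernethy follows from three one-step inequalities that share a multiplier. Eliminating the product of the multipliers replaces both of the original lemmas and makes the effect of each approximation explicit. As in the original analysis, all statements concern the population gradient.

\appendix
\section{Proof of Theorem~\ref{thm:entry}}\label{app:entry}

\begin{proof}
Let $\varphi(x):=x(1+3\eta(1-x^2))$, and let $\varphi^t$ be its $t$-th iterate. Since $\eta\le1/6$, $\varphi$ is an increasing map of $[0,1]$ to itself. It satisfies $\varphi(x)>x$ on $(0,1)$, and $\varphi(cx)\ge c\,\varphi(x)$ for $c,x\in[0,1]$.

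\medskip
\noindent\textbf{A bound for every width.}
Let $u^\top$ be the first row of $W$, let $V$ consist of the other rows, and put $U:=\|u\|$. Then $\dist^2(W,w_*)=(1-U)^2+\|V\|_F^2$, and one step of \eqref{gd} reads
\begin{align*}
u_+&=\big(1+3\eta(1-U^2)\big)u-\eta\big(\|V\|_F^2I+2V^\top V\big)u,\\
V_+&=V\big((1+\eta-\eta\|W\|_F^2)I-2\eta W^\top W\big).
\end{align*}
If $U\le1$ and $\|V\|_F\le1$, the symmetric matrix multiplying $V$ has its eigenvalues in $[1-5\eta,1+\eta]$. Using also $U\le\varphi(U)$, we get
\begin{equation}\label{step}
\|V_+\|_F\le(1+\eta)\|V\|_F,\qquad |U_+-\varphi(U)|\le3\eta\|V\|_F^2\,\varphi(U).
\end{equation}
We claim that if $U_0\le1$ and $\varepsilon:=(1+\eta)^t\|V_0\|_F\le1$, then
\begin{equation}\label{claim}
\min_{s\le t}\dist^2(W_s,w_*)\le\big(1-\varphi^t(U_0)\big)^2+4\varepsilon^2 .
\end{equation}
Suppose first that $U_s>1$ for some $s\le t$. At the first such $s$, \eqref{step} gives $\|V_s\|_F\le\varepsilon$ and $U_s-1\le3\eta\varepsilon^2\le\varepsilon$, so \eqref{claim} holds.

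Otherwise \eqref{step} applies at every step. Then $\|V_t\|_F\le\varepsilon$, and a geometric sum gives $\sum_{s<t}\|V_s\|_F^2\le\varepsilon^2/(2\eta)$. By induction and the properties of $\varphi$,
\[
U_t\ge\varphi^t(U_0)\prod_{s<t}\big(1-3\eta\|V_s\|_F^2\big)\ge\varphi^t(U_0)-\tfrac32\varepsilon^2 .
\]
The function $(1-x)^2$ is decreasing and $2$-Lipschitz on $[0,1]$, so \eqref{claim} follows.

\medskip
\noindent\textbf{The single neuron.}
We have $\varphi(x)\ge(1+2\eta)x$ on $[0,1/\sqrt3]$, and $\varphi^t(1/\sqrt3)\to1$. Hence $\varphi^{\tau}(x_0)\ge1-\gamma/2$ for an integer
\[
\tau\le\frac{\log(1/\alpha)}{\log(1+2\eta)}+O(1)\qquad(\alpha\to0).
\]
It follows that $\alpha(1+\eta)^{\tau+1}\to0$. Thus $\varepsilon\to0$ for both networks, uniformly over $t\le\tau+1$. Applying \eqref{claim} with $K=1$ shows that $T:=T_\gamma^{\#1}\le\tau$ for small $\alpha$. Also $T\ge m$ for small $\alpha$, because $1-\gamma\le x_T\le(1+3\eta)^Tx_0$.

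\medskip
\noindent\textbf{The comparison.}
By \eqref{single}, $x_{s+1}\le\varphi(x_s)$ and $x_m\le(1+3\eta)^mx_0\le U_0$. Monotonicity of $\varphi$ gives $\varphi^{T-m}(U_0)\ge x_T\ge1-\gamma$. For $t=T-m+1$, the right side of \eqref{claim} is therefore at most $(1-\varphi(1-\gamma))^2+4\varepsilon^2$. This is less than $\gamma^2$ for small $\alpha$, since $\varphi(1-\gamma)>1-\gamma$. Hence $T_\gamma^{\#K}\le T-m+1$.
\end{proof}

\end{document}
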